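# Minimax Rates for Bandits with Stateful Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A switching cost raises the minimax regret of the adversarial $K$-armed bandit from $\sqrt{KT}$ to roughly $K^{1/3}T^{2/3}$. Dekel, Ding, Koren and Peres asked which other forms of memory have this effect. We answer the question for bandits in which each arm carries, besides its usual adversarial loss, an adversarial input to a fixed deterministic system whose running cost the learner pays. For every system that recovers from a change of state at bounded total cost, the regret is $\Theta(\sqrt{KT})$ if the cumulative cost is additive in the inputs up to a constant, and $\tilde\Theta(K^{1/3}T^{2/3})$ otherwise. We assume no continuity, monotonicity, finiteness or fading memory. We also show that every finite automaton has one of three rates: $\sqrt{KT}$, $K^{1/3}T^{2/3}$ up to a logarithm, or $T$.

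## 1 Introduction

The adversarial multi-armed bandit is a basic model of sequential decision making, with minimax regret $\Theta(\sqrt{KT})$ (Auer et al., 2002; Audibert and Bubeck, 2010). In applications an action often leaves a trace: it fills a queue, changes a cache, or excites a physical system. We model this by attaching a dynamical system, the *plant*, to the bandit:
$$x_{t+1}=f(x_t,z_t^{i_t}),\qquad \text{loss}_t=y_t^{i_t}+c(x_t,z_t^{i_t}).$$
Here $i_t$ is the arm played and $x_t$ is the state. An adversary chooses the input $z_t^i$ and the direct loss $y_t^i$ of every arm. The learner competes with the best single arm, run through the plant from the start.

The effect of such memory is understood in a few special cases.

- **Switching costs.** Charging for each change of arm gives the rate $\tilde\Theta(K^{1/3}T^{2/3})$ (Dekel et al., 2014a). Problems with this rate are called *hard*, and those with rate $\sqrt T$ are called *easy*.
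- **Composite losses.** The minimum or maximum of the last two inputs is hard, while a linear combination of recent inputs is easy. Dekel et al. (2014b) proved this and left the characterization of the hard cases open.
- **Bounded memory.** Batching always gives $O(T^{2/3})$ (Arora et al., 2012), but this does not say whether a given plant allows less.

These lower bounds are tailored to their cost functions. They leave the following question.

> **Exactly which plants make bandit learning hard, and can a plant have a rate between $\sqrt T$ and $T^{2/3}$?**

We give an exact criterion, and exclude intermediate rates, for all plants with bounded recovery cost and for all finite automata. This covers plants that never forget on some input sequences, such as queues and caches.

*Table 1: Earlier results and ours.*

| Result | Plant | Memory | Regret |
|---|---|---|---|
| Arora et al. (2012) | any | bounded | $O(T^{2/3})$ |
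| Dekel et al. (2014a) | switching cost | one step | $\tilde\Theta(K^{1/3}T^{2/3})$ |
| Dekel et al. (2014b) | min, max | one step | $\tilde\Omega(T^{2/3})$ |
| Dekel et al. (2014b) | linear | bounded | $\tilde O(\sqrt T)$ |
| **Theorem 4.1** | **recoverable and decomposable** | **unbounded** | $\Theta(\sqrt{KT})$ |
| **Theorem 4.1** | **recoverable, not decomposable** | **unbounded** | $\tilde\Theta(K^{1/3}T^{2/3})$ |
| **Theorem 4.2** | **every finite automaton** | **unbounded** | one of these two, or $\Theta(T)$ |

The formulation of Dekel et al. (2014b) has bounded memory and no direct loss. Ours is broader in the first respect and narrower in the second, and we do not classify plants without direct losses. The direct losses may be arbitrarily small (Remark 3.3), but our criterion is false without them (Proposition 4.4).

### 1.1 Related work

**Policy regret.** The benchmark is that of Arora et al. (2012); see also Cesa-Bianchi et al. (2013). Gan (2026) sharpens the logarithmic factor for switching costs. Feige et al. (2014) study stateful comparators. Li et al. (2023) obtain $T^{2/3}$ regret for choosing among controllers, and Coşa and Eliáš (2025) obtain the exponent $2/3$ for choosing among predictors in metrical task systems. These are worst-case results over classes of systems. We determine the rate of each system.

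**Square-root regret with memory.** Cesa-Bianchi et al. (2022) treat losses spread additively over a bounded window. In bandit linear control, curvature permits $\sqrt T$ regret (Cassel and Koren, 2020; Sun et al., 2023). For unknown plants we use a device from Gradu et al. (2020) and Sun et al. (2023): updates are delayed so that the random choices within one memory window are independent.

**Tools.** Our adversary solves a relative-entropy control problem (Todorov, 2006). Lemma 3.1 uses a biharmonic representative of a quasimorphism, as in Björklund and Hartnick (2011). Its last part adapts Bradley's (1983) argument for $\psi$-mixing. The condition in Theorem 4.2 is a form of the twins property of weighted automata (Mohri, 1997).

### 1.2 Notations and organization

**Notation.** Intervals consist of integers, and $[T]=\{1,\dots,T\}$. We write $a=b\pm\varepsilon$ for $|a-b|\le\varepsilon$. Constants may depend on the plant, but never on $K$ or $T$. Rates are stated for $2\le K\le T$.

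**Organization.** Section 2 defines the problem, Section 3 gives the main reduction, and Section 4 states the rates. Proofs are in Appendices A–D.

## 2 The Stateful Bandit Problem

A plant consists of sets $X$ and $Z$, maps $f:X\times Z\to X$ and $c:X\times Z\to[0,1]$, and an initial state $x_1$. We assume all states are reachable. For a word $w$ over $Z$, let $xw$ be the state reached from $x$ on input $w$, and let $L(x,w)$ be the total cost incurred. Put $L(w)=L(x_1,w)$.

Before play, the adversary fixes all $z_t^i\in Z$ and $y_t^i\in[0,1]$. In round $t$ the learner picks $i_t\in[K]$, then observes its loss and the input $z_t^{i_t}$. Except in Section 4.2 it knows the plant, so it can recover $x_t$ and $y_t^{i_t}$. Its regret is
$$\mathbb E\Big[L(z_1^{i_1}\cdots z_T^{i_T})+\sum_t y_t^{i_t}\Big]-\min_{i}\Big[L(z_1^i\cdots z_T^i)+\sum_t y_t^i\Big].$$
We denote the minimax regret by $\mathcal R(K,T)$.

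### 2.1 Assumptions

**Assumption 2.1 (Recovery).** There are an integer $p\ge1$ and $B<\infty$ such that
$$|L(uw)-L(u)-L(w)|\le B\quad\text{for all words }u,w\text{ with }p\text{ dividing }|u|.$$

For $p=1$, this says that starting in the wrong state changes the total cost by a bounded amount. Larger $p$ allows the plant to contain a clock. The next, stronger assumption is needed only for unknown plants.

**Assumption 2.2 (Forgetting).** For some $B<\infty$ and $\lambda\in(0,1)$, we have $|L(xg,w)-L(x'g,w)|\le B\lambda^{|g|}$ for all states $x,x'$ and words $g,w$.

### 2.2 Decomposable plants

**Definition 2.3.** A plant is *decomposable* if there are a partition of $\mathbb Z$ into clusters $C$ of uniformly bounded diameter, uniformly bounded functions $\varphi_C:Z^C\to\mathbb R$, and numbers $e_T$ such that
$$\sup_T\ \sup_{w\in Z^T}\Big|L(w)-e_T-\sum_{C\subseteq[T]}\varphi_C(w_C)\Big|<\infty.$$

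For example, a plant that charges $z_{t-1}z_t$ in even rounds only is decomposable. Charging it in every round is not.

### 2.3 Approach and Technical Challenges

The main task is to extract a switching cost from an arbitrary non-decomposable plant. There are three obstacles.

First, the plant may reward switching. We let each arm follow an optimal randomized control, and we charge its control cost through the direct loss. Any learner then becomes another controller for the same problem, and its excess loss is a sum of relative entropies.

Second, some switches are free. With cost $z_{t-2}z_t$, alternating between two arms costs nothing. We restrict the game to a set of rounds connected by interactions. We also force random future inputs to be common to all arms, which makes each interaction visible in the optimal control.

Third, the plant may remember its state indefinitely, and the learner may wait for a favorable one. We prove that recovery implies forgetting on average over random inputs. We then show that every burst of switches must be paid for when it starts, and must either end quickly or be paid for again.

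## 3 Simulating a Switching Cost

Throughout this section, Assumption 2.1 holds and $\Sigma\subseteq Z$ is finite.

### 3.1 Setting and working definitions

A *partial word* assigns letters of $\Sigma$ to finitely many positions in $\mathbb Z$. Juxtaposition denotes union. A factor whose position is not specified immediately follows the previous one. We write $u<v$ if $u$ lies entirely to the left of $v$.

**Lemma 3.1 (Potential).** There are a real function $h$ on partial words, a constant $\Gamma$, numbers $e_T$, and a nonincreasing sequence $\psi(n)\to0$ with the following properties. Write $\Delta(u,v)=h(uv)-h(u)-h(v)$.

- **(P1)** $h(\varnothing)=0$, and $h$ is invariant under shifts by $p$. Adding a uniformly random letter at a free position preserves $h$ in expectation.
- **(P2)** $L(w)=h(w)+e_T\pm\Gamma$ for all $w\in\Sigma^{[T]}$.
- **(P3)** Changing one letter changes $h$ by at most $\Gamma$. If $u<v$, then $|\Delta(u,v)|\le\Gamma$.
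- **(P4)** If $u<v$ and at least $n$ positions lie between them, then $|\Delta(u,v)|\le\psi(n)$.

For finite $S\subset\mathbb Z$, let $h_S(w_S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}h(w_{S'})$. Möbius inversion gives
$$h(w)=\sum_{S\subseteq\operatorname{dom}w}h_S(w_S).\tag{1}$$
Call $S$ an *interaction* if $h_S\not\equiv0$. The interactions form a hypergraph on $\mathbb Z$, and a *component* is a connected component of this hypergraph. By (1), $h$ is additive across components.

Suppose a component $\mathcal C$ is infinite. It contains two points whose difference $k$ is a positive multiple of $p$. Then $\mathcal C+k$ is a component meeting $\mathcal C$, so $\mathcal C+k=\mathcal C$.

In rounds outside $\mathcal C$, give all arms one fixed letter and zero direct loss. Relabel $\mathcal C$ in increasing order as $\mathbb Z$, so that $\mathcal C\cap[T]$ becomes $[N]$ with $N\ge\lfloor T/k\rfloor$. In the new labels, $h$ satisfies (P1), (P3) and (P4) with some period, and its hypergraph is connected. The total plant cost is $h(z_1\cdots z_N)\pm\Gamma$, plus a term common to all players.

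### 3.2 Adversary specification and regret guarantee

Let $\mathcal R_{\rm sw}(K,N)$ be the minimax regret of the $N$-round bandit with losses $\ell_t\in[0,1]^K$ and unit switching cost. Algorithm 1 turns such losses into an oblivious adversary for the plant.

> **Algorithm 1: Adversary on an infinite component**
>
> *Input:* losses $\ell_1,\dots,\ell_N$, look-ahead $n$, parameters $\beta>0$ and $\kappa\in(0,\frac14]$.
>
> 1. Draw *pins* $\theta_1,\theta_2,\dots$ independently and uniformly from $\Sigma\cup\{*\}$. Let $\mu_t$ be uniform on $\Sigma$ if $\theta_t=*$, and the point mass at $\theta_t$ otherwise.
> 2. Set $V_N=h$. For $t=N,\dots,1$ and $u\in\Sigma^{t-1}$, define
> $$P_t(a\mid u)\propto \mu_t(a)e^{-\beta V_t(ua)},\qquad V_{t-1}(u)=\mathbb E_{\theta_{t+n}}\Big[-\tfrac1\beta\log\sum_a\mu_t(a)e^{-\beta V_t(ua)}\Big].$$
> 3. For $t=1,\dots,N$ and each arm $i$, put $P_t^i=P_t(\cdot\mid z^i_{<t})$ and draw independently
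> $$z_t^i\sim P_t^i,\qquad y_t^i\sim\mathrm{Bernoulli}\big(\tfrac14+\tfrac1\beta\mathrm{KL}(P_t^i\|\mu_t)+\kappa\ell_t(i)\big).$$

The function $V_t$ depends on the pins only through $\theta_{t+1},\dots,\theta_{t+n}$. Thus one new pin enters in each round.

**Theorem 3.2 (Reduction).** If some component is infinite, there are constants $k,\kappa,C>0$ such that, for all $K$ and $T$,
$$\mathcal R(K,T)\ge\kappa\,\mathcal R_{\rm sw}(K,\lfloor T/k\rfloor)-C.$$

**Remark 3.3.** The theorem also holds when direct losses lie in $[0,\varsigma]$, for any fixed $\varsigma\in(0,1]$. Multiply the Bernoulli variables by $\varsigma$, divide the KL term in their means by $\varsigma$, and decrease $\beta$.

## 4 Minimax Rates: Known and Unknown Plants

### 4.1 Known plants

When $p=1$, define the long-run cost of a word by $\bar L(w)=\lim_{j}L(w^j)/j$.

**Theorem 4.1 (Dichotomy).** Suppose Assumption 2.1 holds, and either $p=1$ or $Z$ is finite.

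1. If the plant is decomposable, then $\mathcal R(K,T)=\Theta(\sqrt{KT})$.
2. Otherwise, $\Omega(K^{1/3}T^{2/3}/\log T)\le\mathcal R(K,T)\le O(K^{1/3}T^{2/3})$.

When $p=1$, the plant is decomposable if and only if
$$\bar L(w)=\sum_t\bar L(w_t)\quad\text{for every word }w.\tag{2}$$

So a single periodic input that violates (2) certifies hardness. For finite automata, no assumption is needed.

**Theorem 4.2 (Finite automata).** Let $X$ and $Z$ be finite. If two states $x,x'$ are reachable by words of equal length and $\sup_w|L(x,w)-L(x',w)|=\infty$, then $\mathcal R(K,T)=\Theta(T)$. Otherwise Assumption 2.1 holds for some $p$, and Theorem 4.1 applies.

**Corollary 4.3 (Examples).**

1. A queue of capacity $b\ge1$, with inputs $\{-1,0,1\}$ and unit cost per overflow, is hard.
2. A least-recently-used cache of size $b\ge1$, with more than $b$ pages and unit cost per miss, is hard.
3. Let $x_{t+1}=Ax_t+Gz_t$ in $\mathbb R^d$, with $x_1=0$, spectral radius of $A$ below one, and inputs in a ball around $0$. Let $c=x^\top Qx+z^\top Rz$, with $Q,R\succeq0$ scaled so that $c\le1$. Put $\Pi=\sum_{j\ge0}(A^\top)^jQA^j$. The plant is easy if $G^\top\Pi A^jG=0$ for $j=1,\dots,d$, and hard otherwise.

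**Proposition 4.4 (Direct losses matter).** The plant with $Z=[0,\frac12]$, $x_1=1$, $f(x,z)=1+xz$ and $c(x,z)=xz$ is hard. If all direct losses are zero, it admits regret $O(\sqrt{KT\log K})$.

### 4.2 Unknown plants: learning from the loss alone

Now the learner does not know the plant and observes only its scalar loss. A *base algorithm* is a bandit algorithm satisfying
$$\max_i\mathbb E\sum_{j\le M}\big(Y_j(I_j)-Y_j(i)\big)=O(\sqrt{KM})$$
for losses $Y_j\in[0,1]^K$ that may depend on its earlier choices. One exists by Audibert and Bubeck (2010).

> **Algorithm 2: Overlapping windows with delayed updates**
>
> *Input:* block length $H$ and three independent copies of a base algorithm. For $j=1,2,\dots$:
>
> 1. Obtain an arm $I_j$ from copy $j\bmod3$ and play it for $H$ rounds.
> 2. If $j\ge2$, report to copy $(j-1)\bmod3$ the total loss of blocks $j-1$ and $j$, divided by $4H$.

**Theorem 4.5 (Unknown plants).** Suppose Assumption 2.2 holds. If the plant is decomposable, Algorithm 2 with $H=\lceil\log T/\log(1/\lambda)\rceil$ has regret $O(\sqrt{KT\log T})$. In every case, batching attains $O(K^{1/3}T^{2/3})$ from the scalar losses alone.

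## 5 Discussion and conclusion

A recoverable plant attached to an adversarial bandit either splits into bounded clusters of rounds or is as hard as a switching cost. For finite automata, the only other possibility is linear regret.

Three questions remain. The first is the classification of unbounded-memory plants without direct losses, where Proposition 4.4 shows that the easy class is larger. The second concerns scalar feedback without forgetting, where the lower bound of Wan et al. (2022) for adaptive delays suggests another source of hardness. The third is the rate of infinite-state plants whose recovery cost grows with time.

## A Proof of the Potential Lemma

### A.1 Construction and properties (P1)–(P3)

A *block* is a word of length $p$. For a word $w$ made of blocks, let
$$h^{(M)}(w)=\frac1{M^2}\sum_{0\le i,j<M}\mathbb E\big[L(a_iwb_j)-L(a_iw'b_j)\big].$$
Here $a_i,b_j,w'$ are independent uniform words of lengths $ip,jp,|w|$. By Assumption 2.1, each summand equals $L(w)-\mathbb EL(w')\pm4B$. A diagonal argument gives a subsequence along which $h^{(M)}(w)$ converges for every $w$. Call the limit $h(w)$.

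Attaching a uniform block to either end of $w$ shifts one summation index by one. It therefore changes $h^{(M)}$ in expectation by $O((|w|+B)/M)$, and preserves $h$ in expectation.

For a partial word, fill a containing interval $(ip,jp]$ with uniform letters and take the expectation of $h$. The result does not depend on the interval, and (P1) follows.

For words made of blocks, $h(w)=L(w)-\mathbb EL(w')\pm4B$. This gives $|\Delta(u,v)|\le14B$ across a block boundary. It also shows that changing one letter changes $h$ by at most $p+12B$. By averaging, both bounds extend to partial words, and the second also bounds the effect of deleting a letter. Deleting fewer than $p$ letters reduces any cut, or any length $T$, to the aligned case. This proves (P2) and (P3) for a suitable $\Gamma$.

### A.2 Property (P4)

Let $m_n$ be the supremum of $\Delta(u,v)$ over nonempty $u<v$ with at least $n$ positions between them. This sequence is bounded and nonincreasing. We show that its limit $m_\infty$ is at most $0$. The same argument for $-h$ then gives (P4).

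Fix such a pair $(u,v)$. Let $(u',v')$ be another pair, separated by an interval $I$ of length at least $n'$. Place translates $(u_j,v_j)$ of $(u,v)$, by multiples of $p$, in disjoint subintervals of $I$. Their number tends to infinity with $n'$. For a partial word $g$ in $I$, put
$$F_0(g)=h(u'gv')-h(g)-h(u'v'),\qquad F_1(g)=\Delta(u',g),\qquad F_2(g)=\Delta(g,v').$$
Expanding the definitions gives
$$\Delta(u'u_j,v_jv')=\Delta(u,v)+\Delta(u',v')+F_0(u_jv_j)-F_1(u_j)-F_2(v_j).$$

Each $F_l$ is bounded by $3\Gamma$ and vanishes at $\varnothing$. By (P1), its value at a partial word is a conditional expectation of its value at a uniform word on $I$. Conditional expectations of a centered variable given disjoint sets of independent coordinates are orthogonal. Bessel's inequality therefore gives
$$\sum_jF_0(u_jv_j)^2\le9\Gamma^2|\Sigma|^{|u|+|v|},$$
and likewise for $F_1(u_j)$ and $F_2(v_j)$.

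Hence for some $j$ all three terms are $o(1)$ as $n'\to\infty$, uniformly in $(u',v')$. Since $\Delta(u'u_j,v_jv')\le m_n$, we obtain $m_n\ge\Delta(u,v)+m_\infty$. Taking the supremum over $(u,v)$ gives $m_\infty\le0$. ∎

## B Proof of the Reduction

We use the relabelling of Section 3.1. For $u$ to the left of $t$, letters $a,b$ placed at $t$, and a word $v$ starting at $t+1$, define
$$M_t(u;a,b,v)=h(uav)-h(ubv).$$

### B.1 Choice of constants

The constants are chosen in the following order. All are uniform in $s$, by periodicity.

1. Choose $n_1\ge1$ so that $s$ and $s+1$ are joined by a chain of interactions inside $I_s=[s-n_1,s+n_1]$. Any bipartition of $I_s$ separating $s$ from $s+1$ cuts an interaction. So $h$ on $\Sigma^{I_s}$ is not *split*, meaning a sum of one function of each part. Split functions form a subspace, and there are finitely many bipartitions. Hence $h$ is at sup-distance at least some $\delta>0$ from all these subspaces.
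2. Choose $n_2$ with $\psi(n_2)\le\delta/2$.
3. Consider the functions $q\mapsto M_t(qw;a,b,v)$ of a partial word $q$ in $(-\infty,s]$, where $s<t\le s+n_1$, $w\in\Sigma^{(s,t)}$ and $v\in\Sigma^{(t,s+n_1]}$. There are finitely many. Choose $n_3$ and $\delta'>0$ so that each nonconstant one takes two values at least $\delta'$ apart on partial words inside $(s-n_3,s]$.
4. Choose $n_4>\max(n_1+n_2,n_3)$ with $\psi(n_4-n_3)\le\delta'/8$. Put
$$r=n_4+2n_1+n_2,\qquad\eta=\delta/r^2,\qquad\varepsilon=\min(\eta/2,\delta'/4).$$
5. Choose $n_5\ge1$ with $\psi(n_5)\le\varepsilon/16$, and a positive integer $j_0\ge64|\Sigma|^rn_5\Gamma^2/\eta^2$. Put $m=n_5+j_0r$.
6. Run Algorithm 1 with $n=r+n_5$ and any $\beta>0$ satisfying $2\beta\Gamma^2\le\min(\varepsilon/16,1)$.

The parameter $\kappa$ is chosen last, in Section B.4.

### B.2 The control problem

Fix $t$, a word $u\in\Sigma^t$ and the pins up to $t+n$. Generate a continuation $q=q_{t+1}\cdots q_N$ sequentially. Let $R_s\ll\mu_s$ be the conditional law of $q_s$ given the past and $\theta_{\le s+n}$, and suppose each new pin is independent of the past. Then
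$$\mathbb E\Big[h(uq)+\tfrac1\beta\sum_{s>t}\mathrm{KL}(R_s\|\mu_s)\Big]=V_t(u)+\tfrac1\beta\,\mathbb E\sum_{s>t}\mathrm{KL}\big(R_s\,\|\,P_s(\cdot\mid uq_{<s})\big).\tag{3}$$
This follows by telescoping the one-step identity
$$\sum_aR(a)V_s(wa)+\tfrac1\beta\mathrm{KL}(R\|\mu_s)=-\tfrac1\beta\log\sum_a\mu_s(a)e^{-\beta V_s(wa)}+\tfrac1\beta\mathrm{KL}(R\|P_s(\cdot\mid w)).$$

In particular, $V_t(u)$ is the minimum of the left side of (3). By (P3), $|V_t(ua)-V_t(ub)|\le\Gamma$ for any prefix $u$ and letters $a,b$. So every letter allowed by its pin has probability at least $e^{-\beta\Gamma}/|\Sigma|$. An exponential tilt of range $\beta\Gamma$ has relative entropy at most $\beta^2\Gamma^2/8$. Hence the Bernoulli means in Algorithm 1 lie in $[\frac14,\frac34]$.

**Lemma B.1 (Pins expose the potential).** Let $t+n\le N$ and $|v|\le r$. Write $V_t(u;vg)$ for the value when the next $n$ pins spell the word $vg$. For uniform $g$ and all $u\in\Sigma^t$,
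$$\mathbb E_gV_t(u;vg)=h(uv)+\text{const}\pm\varepsilon/8,$$
where the constant does not depend on $u$.

*Proof.* Put $s=t+n$, and fix the pins in $(s,s+n]$. For $w\in\Sigma^s$, let $\pi_w$ be the joint law of the later pins and the optimal continuation $q$. Fix a reference word $w_0$ and let $D(q)=h(wq)-h(w_0q)$. By (P3), $D$ has range at most $4\Gamma$.

Using $\pi_{w_0}$ from $w$ gives $V_s(w)\le V_s(w_0)+\mathbb E_{\pi_{w_0}}D$. Using $\pi_w$ from $w_0$ in (3), together with the chain rule, gives
$$V_s(w)=V_s(w_0)+\mathbb E_{\pi_w}D+\tfrac1\beta\mathrm{KL}(\pi_w\|\pi_{w_0})\ge V_s(w_0)+\mathbb E_{\pi_{w_0}}D-2\beta\Gamma^2.$$
The last step uses Pinsker's inequality and $4\Gamma\sqrt{x/2}\le x/\beta+2\beta\Gamma^2$. Average over the fixed pins. There is then one law $\pi$, independent of $w$, such that
$$\mathbb EV_s(w)=\mathbb E_{q\sim\pi}h(wq)+\text{const}\pm2\beta\Gamma^2.$$

When the next $n$ pins spell $vg$, the recursion gives $V_t(u;vg)=\mathbb EV_s(uvg)$. Since $|g|\ge n_5$, (P1) and (P4) give $\mathbb E_gh(uvgq)=h(uv)+h(q)\pm\psi(n_5)$. The two errors sum to at most $\varepsilon/8$. ∎

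### B.3 When switching is detectable

**Lemma B.2 (Window lemma).** Let $W\supseteq[s-n_1-n_2,s+n_1]$ be an interval with $|W|\le r$. Let $u$ be a partial word to its left, and let $z\in\Sigma^W$. Partition $W$ into $J$ and $J'$, separating $s$ from $s+1$. Then there are $t\in W$, letters $a,b$, a word $v$ on $W\cap(t,\infty)$, and words $w,w'$ on $W\cap(-\infty,t)$ such that
$$|M_t(uw;a,b,v)-M_t(uw';a,b,v)|>\eta,$$
and both $w$ and $w'$ agree with $z$ on the part containing $t$.

*Proof.* Suppose not. For $\xi\in\Sigma^W$ put $E(\xi)=h(u\xi)$. Let $\xi^{j,l}$ take the letters of $z$ on the first $j$ positions of $J$ and the first $l$ positions of $J'$, and the letters of $\xi$ elsewhere. Then
$$E(\xi)-E(z_J\xi_{J'})-E(\xi_Jz_{J'})+E(z)=\sum_{j,l\ge1}\big[E(\xi^{j-1,l-1})-E(\xi^{j,l-1})-E(\xi^{j-1,l})+E(\xi^{j,l})\big].$$
The four words in a bracket differ at only two positions. Let $t$ be the later one. All four agree with $z$ at the earlier positions of the part containing $t$. By supposition, the bracket is at most $\eta$ in absolute value.

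There are at most $r^2/4$ brackets, so $E$ is within $\delta/4$ of a split function. Average over the letters in $W\setminus I_s$. Split functions stay split, and by (P1) and (P4), $E$ becomes $h(u)+h(\xi_{I_s})\pm\delta/2$. So $h$ on $\Sigma^{I_s}$ is within $3\delta/4$ of a split function, a contradiction. ∎

Now fix a deterministic learner. Its *view* is the sequence of letters and direct losses it has observed, and it determines the next action.

Fix the view up to time $\tau$, and let $u^i=z^i_{\le\tau}$ be the past of arm $i$. A *course* is any continuation $(z_t,y_t)_{\tau<t\le\tau+m}$ of the view, with $z_t\in\Sigma$ and $y_t\in\{0,1\}$. It determines actions $i_t$.

A *filling* for round $t$ is a word on $(\tau,t)$ that agrees with $z$ wherever the course played arm $i_t$. Thus it is a history of that arm consistent with the view. Round $t$ is *detectable* if, for some fillings $w,w'$, letters $a,b$ and word $v$ with $|v|\le r$,
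$$|M_t(u^{i_t}w;a,b,v)-M_t(u^{i_t}w';a,b,v)|>\varepsilon.$$
Time $\tau$ is *safe* if no course from $\tau$ has a detectable round.

**Lemma B.3 (Bursts cannot start).** If $\tau$ is safe and a course plays one arm in its first $n_4$ rounds, it plays that arm in the next round too.

*Proof.* Let $s=\tau+n_4$, call the arm $1$, and suppose $i_{s+1}\ne1$. Apply Lemma B.2 with $W=[s-n_1-n_2,s+n_1]$, with $J$ the rounds of $W$ on arm $1$, and with $u$ equal to $u^1$ followed by the course's letters before $W$. If the resulting $t$ lies in $J$, it is detectable.

Otherwise $t>s$, and arm $i=i_t$ was not played in $(\tau,s]$. Let $w_+,w'_+$ be the parts of $w,w'$ after $s$. Both agree with $z$ wherever arm $i$ was played. Consider
$$F(q)=M_t(qw_+;a,b,v),\qquad F'(q)=M_t(qw'_+;a,b,v).$$
If both functions are constant, their values differ by more than $\eta$. Taking $q=u^iz_{(\tau,s]}$ shows that $t$ is detectable.

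Suppose instead that one of them, say $F$, is nonconstant. Choose $q,q'$ inside $(s-n_3,s]$ with $|F(q)-F(q')|\ge\delta'$. By (P4), $|F(u^iq)-F(u^iq')|\ge\delta'/2$. By (P1), both values are averages of $F(u^i\tilde q)$ over words $\tilde q\in\Sigma^{(\tau,s]}$. So two such words give values at least $\delta'/2>\varepsilon$ apart. Every $\tilde qw_+$ is a filling, so $t$ is detectable. Each case contradicts safety. ∎

**Lemma B.4 (Bursts can end).** If $\tau$ is safe, some course plays one arm for $n_4$ consecutive rounds.

*Proof.* Take all direct losses in the course to be $0$, and begin with any word $g_0$ of length $n_5$. Let $\mathcal A$ be the set of arms played in these rounds, so $|\mathcal A|\le n_5$.

For $i\in\mathcal A$ and a word $q$ following $g_0$, put $D^i(q)=\Delta(u^ig_0,q)$. As uniform letters are appended to $q$, this is a martingale bounded by $\Gamma$. Its expected squared increments over $j_0$ successive stretches of length $r$, summed over $i\in\mathcal A$, total at most $n_5\Gamma^2$. Hence there is a word $q$ of length $jr$, with $j<j_0$, such that
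$$|D^i(q\xi)-D^i(q)|\le\big(|\Sigma|^rn_5\Gamma^2/j_0\big)^{1/2}\le\eta/8\qquad\text{for all }i\in\mathcal A,\ \xi\in\Sigma^r.$$
Consequently, as functions of $\xi$,
$$h(u^ig_0q\xi)=h(q\xi)+\text{const}\pm\eta/8\qquad(i\in\mathcal A).\tag{4}$$
For uniform $g\in\Sigma^{n_5}$, (P1) and (P4) also give
$$\mathbb E_gh(u^igq\xi)=h(q\xi)+\text{const}\pm\eta/8\qquad(i\notin\mathcal A).\tag{5}$$

Continue the course with $q$ and then with arbitrary letters. Let $W$ be the $r$ rounds after $q$. There are $n_4$ consecutive values of $s$ with $[s-n_1-n_2,s+n_1]\subseteq W$. Suppose $i_s\ne i_{s+1}$ for one of them.

Apply Lemma B.2 with $u=q$ and $J$ the rounds of $W$ on arm $i_s$. It gives a round $t$ and a signed sum of four values of $h(q\,\cdot)$ exceeding $\eta$ in absolute value. If $i_t\in\mathcal A$, then by (4) the same sum with prefix $u^{i_t}g_0$ exceeds $\eta/2\ge\varepsilon$ in absolute value. If $i_t\notin\mathcal A$, then by (5) this holds with prefix $u^{i_t}g$ for some $g$. Any $g$ is allowed in a filling, because that arm was not played in the first $n_5$ rounds. In both cases $t$ is detectable, a contradiction. ∎

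### B.4 Regret analysis

Run the learner against Algorithm 1. Let $z_t=z_t^{i_t}$, and define
$$d_t=\mathrm{KL}\big(P_t^{i_t}\,\|\,P_t(\cdot\mid z_{<t})\big),\qquad\mathcal D=\mathbb E\sum_td_t.$$
Let $\mathcal G_t$ be generated by $\theta_{\le t+n}$ and all letters and direct losses up to round $t$. The learner is *settled* at $t$ if $t\ge n_4$ and its last $n_4$ actions coincide.

**Lemma B.5.** There is $c_0>0$, independent of $K,N,\kappa,\ell$ and the learner, such that the following holds for $n\le\tau\le N-m-n$, conditionally on $\mathcal G_{\tau-n}$.

1. If $\tau$ is unsafe with positive probability, then $\sum_{\tau<t\le\tau+m}d_t$ has expectation at least $c_0$.
2. Otherwise, with probability at least $c_0$, the learner is settled at some time in $(\tau,\tau+m]$.

*Proof.* The conditioning fixes $\theta_{\le\tau}$ and no later pin. In any later round, we may prescribe the new pin, the letters of at most two arms and one direct loss. If the letters are allowed by their pin, the prescription has conditional probability at least
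$$\rho=\frac{e^{-2\beta\Gamma}}{4(|\Sigma|+1)|\Sigma|^2}.$$

For part 1, choose a possible unsafe outcome up to $\tau$. Choose a course with a detectable round $t$, and witnesses $w,w',a,b,v$. Let $i=i_t$. If $\theta_t=*$, then
$$\log\frac{P_t(a\mid u)}{P_t(b\mid u)}=-\beta\big(V_t(ua)-V_t(ub)\big).$$
By Lemma B.1, there is a word $g$ such that, when the next pins spell $vg$, these log-odds at $u^iw$ and $u^iw'$ differ by more than $\beta\varepsilon/2$. At one of the two, say $u^iw$, they differ from the log-odds at the learner's own word $z_{<t}$ by more than $\beta\varepsilon/4$.

Now prescribe the pins $*$ on $(\tau,t]$ and $vg$ on $(t,t+n]$. Also prescribe the chosen view before $t$, and the history $u^iw$ for arm $i$. These prescriptions agree with each other, since $w$ is a filling, and all their letters are allowed by the pins. They hold with probability at least $\rho^{n+m}$. On this event, $d_t$ compares two laws whose masses are bounded below and whose log-odds differ by more than $\beta\varepsilon/4$. So $d_t$ is at least a positive constant.

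For part 2, choose any possible outcome up to $\tau$, which is then safe, and take the course of Lemma B.4. Prescribe that view and the pins $*$ on $(\tau,\tau+m]$. This has probability at least $\rho^{n+m}$. ∎

**Lemma B.6.** The expected number of switches is at most $C_0(1+\mathcal D)$, where $C_0$ is independent of $K,N,\kappa,\ell$ and the learner.

*Proof.* Let $U$ count the transitions from settled to unsettled. Apart from $O(1)$ times near the two ends, Lemma B.3 shows that such a transition after round $s$ requires $s-n_4$ to be unsafe. Part 1 of Lemma B.5 therefore gives $\mathbb EU\le m\mathcal D/c_0+O(1)$.

Multiply the conclusions of Lemma B.5 by the indicator of being unsettled at $\tau-n$. This gives
$$c_0\Pr(\text{unsettled at }\tau-n)\le\mathbb E\sum_{\tau<t\le\tau+m}d_t+\Pr\big(\text{the learner becomes settled during }(\tau-n,\tau+m]\big).$$
The learner becomes settled at most $U+1$ times. Summing over $\tau$,
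$$c_0\sum_t\Pr(\text{unsettled at }t)\le m\mathcal D+(n+m)(\mathbb EU+1)+O(1).$$
Since $n_4\ge2$, the learner is unsettled at every switch. ∎

*Proof of Theorem 3.2.* Apply (3) from time $0$ with $R_t=P_t^{i_t}$. By the definition of the direct losses,
$$\mathbb E\Big[h(z_1\cdots z_N)+\sum_ty_t^{i_t}\Big]=\mathbb EV_0(\varnothing)+\frac N4+\frac{\mathcal D}\beta+\kappa\,\mathbb E\sum_t\ell_t(i_t).$$
The same identity holds for each constant arm, with $\mathcal D=0$. Choose $\kappa=\min(\frac14,\frac1{\beta C_0})$. By (P2) and Lemma B.6, the learner's regret, averaged over the adversary, is at least
$$\kappa\Big(\mathbb E\sum_t\ell_t(i_t)+\mathbb E[\text{number of switches}]-\min_i\sum_t\ell_t(i)\Big)-\frac1\beta-2\Gamma.\tag{6}$$
This extends to randomized learners by conditioning on their random seed.

The pins and letters do not depend on $\ell$, and drawing $y_t^{i_t}$ requires only $\ell_t(i_t)$. So the interaction can be simulated under bandit feedback on $\ell$. This yields an algorithm for the switching-cost problem, whose regret is the bracket in (6). Its supremum over $\ell$ is at least $\mathcal R_{\rm sw}(K,N)\ge\mathcal R_{\rm sw}(K,\lfloor T/k\rfloor)$. ∎

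## C Proofs for Known Plants

### C.1 Proof of Theorem 4.1

**General upper bound.** Use batches of length $H=p\lceil(T/K)^{1/3}\rceil$, as in Arora et al. (2012). A base algorithm picks one arm per batch and receives the batch loss divided by $2H$. By Assumption 2.1, an arm's batch cost from the learner's state differs from its cost from its own state by at most $2B$. The regret is
$$O\big(\sqrt{HKT}+BT/H+H\big)=O(K^{1/3}T^{2/3}).$$
This learner uses only the scalar losses and $p$.

**Decomposable plants.** Let all clusters have diameter at most $d$. Following Weinberger and Ordentlich (2002), run $d+1$ copies of a base algorithm. Copy $(\min C)\bmod(d+1)$ picks one arm $i$ for all rounds of a cluster $C\subseteq[T]$. It receives $\varphi_C(z^i_C)+\sum_{t\in C}y^i_t$, rescaled to $[0,1]$, and this value is available before its next choice. By Definition 2.3, the regret is the sum of the copies' regrets up to scaling and $O(1)$. It is therefore $O(\sqrt{KT})$.

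Giving all arms the same inputs yields the lower bound $\Omega(\sqrt{KT})$ of Auer et al. (2002), for every plant.

**Lower bound from an infinite component.** Dekel et al. (2014a, Theorem 2) prove
$$\mathcal R_{\rm sw}(K,N)\ge\frac{K^{1/3}N^{2/3}}{100\log_2N}-1\qquad\text{for }N\ge\max(K,6),$$
where the $-1$ removes their charge for the first round. Apply Theorem 3.2 with $\min(K,\lfloor T/k\rfloor)$ arms, making any remaining arms copies of the first. This gives $\mathcal R(K,T)=\Omega(K^{1/3}T^{2/3}/\log T)$. It remains to find an infinite component.

**Finite $Z$.** Take $\Sigma=Z$. If all components are finite, periodicity bounds their diameters. Then (1) and (P2) show that the plant is decomposable, with the components as clusters.

**The case $p=1$.** By Fekete's lemma, $\bar L$ exists and $|\bar L-L|\le B$. If (2) holds, the plant is decomposable with singleton clusters.

If (2) fails for $w$, let $\Sigma$ be the set of letters of $w$. Suppose all components are finite. A component containing two points is invariant under the shift by their difference, so all components are singletons. Then $L(v)=e_{|v|}+\sum_th(v_t)\pm\Gamma$ for words over $\Sigma$, which implies (2) for $w$. So some component is infinite, and the lower bound holds. By part 1, the plant is not decomposable. ∎

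### C.2 Proof of Theorem 4.2

Suppose $x=x_1u$ and $x'=x_1u'$, with $|u|=|u'|$, have unbounded cost difference. Changing $u$ into $u'$ one letter at a time, we may assume that they differ in one position.

Run the two states on a common input. The resulting product automaton is finite and has paths of unbounded cost difference. So it has a reachable cycle of nonzero cost difference. Hence, for some words $v$ and $q$, the difference $L(uvq^j)-L(u'vq^j)$ is affine in $j$ with nonzero slope.

Give every arm the costlier of these two input sequences, except for one uniformly random arm, which gets the cheaper. Set the direct losses to zero. The arms differ in a single round, and in that round the learner misses the special arm with probability at least $\frac12$. The regret is $\Omega(T)$, and it is always at most $2T$.

Now suppose all such differences are bounded, say by $B_0$. The set $X_t$ of states reachable in exactly $t$ steps determines $X_{t+1}$. So these sets are eventually periodic, and there is $p\ge1$ with $X_{jp}=X_p$ for all $j\ge1$. Let $p$ divide $|u|$. After $p$ common letters, the runs from $x_1u$ and from $x_1$ are both in $X_p$. Thus Assumption 2.1 holds with $B=p+B_0$. ∎

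### C.3 Proof of Corollary 4.3

**Queue.** Under common inputs, the gap between two queue lengths never grows, and it drops by one whenever the costs differ. So Assumption 2.1 holds with $p=1$ and $B=b$. We have $\bar L(1)=1$ and $\bar L(-1)=\bar L(1,-1)=0$, which violates (2).

**Cache.** Two caches coincide once $b$ distinct pages have been requested, and until then a repeated request is a hit in both. So $p=1$ and $B=b$. A single page has $\bar L=0$, while a cycle of $b+1$ pages has $\bar L=b+1$.

**Linear system.** Stability gives Assumption 2.2. Padding a word with zeros adds bounded cost, so
$$L(w)=\sum_tw_t^\top(R+G^\top\Pi G)w_t+2\sum_{s<t}w_t^\top G^\top\Pi A^{t-s}Gw_s+O(1).$$
If the stated matrices vanish, Cayley–Hamilton removes all cross terms, and the plant is decomposable. Otherwise choose $j\ge1$ and inputs $a,b$ with $b^\top G^\top\Pi A^jGa\ne0$. As $l\to\infty$,
$$\bar L(a0^{j-1}b0^l)-\bar L(a0^{j+l})-\bar L(0^jb0^l)\to2b^\top G^\top\Pi A^jGa.$$
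Since $\bar L(0)=0$, condition (2) would make the left side zero. ∎

### C.4 Proof of Proposition 4.4

The states lie in $[1,2]$ and $f$ is a contraction, so Assumption 2.1 holds with $p=1$. We have $\bar L(0)=0$, $\bar L(\frac12)=1$ and $\bar L(0,\frac12)=\frac12$. So the plant is hard.

Now let the direct losses be zero. Arm $i$ has total cost $\sum_sG_s(i)$, where $G_s(i)=\sum_{t=s}^T\prod_{j=s}^tz_j^i$.

The learner starts a new epoch in round $t$ with probability $1/x_t$. It draws an arm from Exp3, holds it for the epoch, and reports the epoch's total cost $Y$. Costs are at most $1$, and an epoch ends with probability at least $\frac12$ per round. So $Y$ has conditional second moment at most $6$.

Condition on an epoch starting at $s$ with arm $i$, and let $a_t=\mathbb E[x_t\mathbf 1\{\text{the epoch contains }t\}]$. Since $x_{t+1}(1-1/x_{t+1})=x_tz_t^i$ within the epoch, we have $a_{t+1}=z_t^ia_t$. Hence $Y$ has conditional mean $x_sG_s(i)$. The standard Exp3 inequality for nonnegative losses, with learning rate $\gamma$, gives for every $i$
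$$\mathbb E[\text{total cost}]-\sum_s\mathbb E\big[x_s\mathbf 1\{s\text{ starts an epoch}\}\big]G_s(i)\le\frac{\log K}\gamma+3\gamma KT.$$
Each expectation in the sum equals $1$. Optimizing $\gamma$ completes the proof. ∎

## D Proof for Unknown Plants

Assumption 2.2 implies Assumption 2.1 with $p=1$, so the batching bound follows from Section C.1. Suppose the plant is decomposable. By Theorem 4.1, $\bar L$ satisfies (2).

**Lemma D.1.** Let $x=x'g$, where $|g|=H$. If $|w|=|w'|$ and $|v|=H$, then
$$L(x,wv)-L(x,w'v)=\bar L(w)-\bar L(w')\pm3B\lambda^H.$$

*Proof.* Turn $(gw'v)^j$ into $(gwv)^j$ by replacing one copy of $w'$ at a time. Each replacement changes $L$ by $L(x,wv)-L(x,w'v)\pm3B\lambda^H$. Indeed, two uses of Assumption 2.2 replace the state after $g$ by $x$, and a third bounds the effect on the inputs after $v$. Divide by $j$, let $j\to\infty$, and apply (2). ∎

*Proof of Theorem 4.5.* The copy that chooses $I_{j+1}$ receives its latest report by the end of block $j-1$. We may therefore regard $I_{j+1}$ as drawn before $I_j$.

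Let $Y_j(i)\in[0,4H]$ be the total loss of blocks $j$ and $j+1$ if arms $i$ and $I_{j+1}$ are played from the learner's current state. This vector is fixed before $I_j$ is drawn, and copy $j\bmod3$ receives $Y_j(I_j)/(4H)$. Summing the guarantees of the three copies gives, for every $i$,
$$\mathbb E\sum_j\big(Y_j(I_j)-Y_j(i)\big)\le O(\sqrt{HKT}).$$
For $j\ge2$, Lemma D.1 gives
$$Y_j(I_j)-Y_j(i)=\sum_{t\in\text{block }j}\big(\bar L(z_t^{I_j})+y_t^{I_j}-\bar L(z_t^i)-y_t^i\big)\pm3B\lambda^H.$$
Since $|L-\bar L|\le B$, these block sums add up to the regret against arm $i$, up to $O(B+H)$ including the first and last blocks. Finally $\lambda^H\le1/T$, so the regret is $O(\sqrt{HKT}+H+B)=O(\sqrt{KT\log T})$. ∎
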